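# WHEN MUST A GENERATIVE ATTACKER LEARN THE SOURCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the authentication game of Mor et al. (2020), an attacker turns $m$ leaked observations of a source into $n$ fake ones, and an authenticator holding $k$ registered observations tries to detect the forgery. Can the attacker win without having learned the source? We show that the answer changes exactly at $k=m$. For $k\ge m$ and long test samples, the authenticator's advantage equals the attacker's learning error up to a universal constant, for every source model and prior. For $k=m-1$, there are sources that the attacker cannot learn and can nevertheless forge almost undetectably, at any test length. One more registered observation exposes every such forgery with probability near one. For $k>m$ we also find the exact worst-case value of the long-test game over unlearnable sources: the accuracy is $1-\frac{m}{2(m+k)}$.

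## 1 INTRODUCTION

An authentication system that relies on sensor data must expect some of that data to leak and be fed to a generative model. Mor et al. (2020) modeled this threat as a game with three sample sizes and solved it for Gaussian sources. In their solution, accuracy tends to one with the dimension whenever $n>m$, even if the attacker holds far more data than the authenticator. They suggest that other high-dimensional sources may be similarly secure.

A tempting explanation is that a high-dimensional source cannot be learned from a small leak, and what cannot be learned cannot be imitated for long. We ask how much registration data makes this explanation valid for arbitrary sources.

The answer is as much as was leaked. Once $k\ge m$, the authenticator can run the attack on its own data and use the output to calibrate a test. We prove that this forces every successful attack to estimate the source, with constants that do not depend on the model or the sample sizes. With one observation fewer, the conclusion fails completely. For long test samples, the worst-case accuracy over sources that cannot be learned from the leak is:

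| Information ratio $\rho=m/k$ | Worst-case accuracy |
|---|---|
| $\rho>1$ | exactly $1/2$ |
| $\rho=1$ | between $(1+c)/2$ and $3/4$, for a universal $c>0$ |
| $\rho<1$ | exactly $1-\frac{\rho}{2(1+\rho)}$ |

The Gaussian game value is smooth at $\rho=1$, so it gives no sign of this threshold.

## 2 Problem statement

**Notation.** A *model* consists of jointly measurable densities $f_\theta$ on a space $\mathcal X$ and a proper prior $Q$ on the sources $\theta$. All spaces are standard Borel. Given $\Theta\sim Q$, observations are IID from $f_\Theta$, and $j$ of them have density $f_\Theta^{(j)}$. We write $p(x)$ for the marginal density of a sample of any length, and $p^{(j)}(\cdot|x)$ for the predictive density of $j$ further observations. Total variation distance is denoted by $\mathrm{TV}$; applied to random variables, it refers to their laws.

**The Authentication Game.** The authenticator sees $A\sim f_\Theta^{(k)}$. The attacker sees a separate sample $Y\sim f_\Theta^{(m)}$ and applies a randomized map $\mathcal G$ to produce $\hat X\in\mathcal X^n$, where $n>m$. The authenticator receives $\hat X$ or a fresh $X\sim f_\Theta^{(n)}$ with equal probability. Both players know the model. The *error* of an attack is $\mathrm{TV}((A,X),(A,\hat X))$, and we define

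$$\mathrm{Adv}(m,n,k)=\inf_{\mathcal G}\ \mathrm{TV}\big((A,X),(A,\hat X)\big).$$

The min-max accuracy is $(1+\mathrm{Adv})/2$. For finite models and randomized authenticators this is also the maximin value, by the minimax theorem. The advantage is nondecreasing in $n$ and $k$, and $\mathrm{Adv}(m,\infty,k)$ denotes its limit in $n$.

**Learning the Source.** The attacker's *learning error* is

$$r(m,k)=\mathbb E\,\mathrm{TV}\big(f_\Theta^{(k)},\,p^{(k)}(\cdot|Y)\big).$$

No estimator of $f_\Theta^{(k)}$ has expected error below $r(m,k)/2$ (see Eq. A.1). Let $\eta(m)=1-r(m,1)$ be the expected overlap between the source and its prediction. We call the source *unlearnable* when $\eta(m)$ is near zero.

The *replay-and-predict* attack outputs $Y$, followed by a draw from $p^{(n-m)}(\cdot|Y)$. Its error is

$$b(m,n,k)=\mathbb E\,\mathrm{TV}\big(p^{(k)}(\cdot|X),\,p^{(k)}(\cdot|X_1,\dots,X_m)\big).$$

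Since $p^{(k)}(\cdot|X)=\mathbb E[f_\Theta^{(k)}|X]$, convexity gives

$$\mathrm{Adv}(m,n,k)\le b(m,n,k)\le r(m,k).\tag{2.1}$$

Thus learning suffices for an attack. Our question is when these inequalities can be reversed.

## 3 Related work

**Generative attacks:** Mor et al. (2020) express the optimal attack as a total variation minimization, solve it for Gaussian means under the flat prior, and leave a general closed form open. We determine the long-test advantage up to a constant for every model with $k\ge m$.

**Sample amplification:** Axelrod et al. (2020; 2024) study the analogous problem in which the verifier knows the source. They show that adding a few observations can be much easier than learning, and prove lower bounds for product models and specific families. The first paper also asks about verifiers with only sample access. Bansal et al. (2026) show that amplification is as hard as learning for parities, and Feldman et al. (2026) use amplifiers to build estimators. Our lower bounds assume no structure on the model and identify exactly how many observations the verifier needs. Linear dependence appears as an obstacle to amplification in Axelrod et al. (2024) and Bansal et al. (2026). We use it as well, together with a threshold idea from secret sharing (Shamir, 1979).

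**Comparison of experiments:** The quantities $\mathrm{Adv}$ and $b$ are Bayesian, finite-$k$ analogues of the deficiency and insufficiency of Le Cam (1974). Le Cam (1974) and Mammen (1986) bound the value of additional observations under dimension conditions. We compare the two notions without such conditions. Our Lemma B.1 uses the convex functionals familiar from Blackwell (1953). The new step is finding the scale at which to apply them.

**Higher-order calibration:** Johnson et al. (2024) and Ahdritz et al. (2024) study predictors that are calibrated against several IID responses, which resembles passing a test against $k$ registered observations. Their goal is to quantify uncertainty. We ask how $k$ must compare with the predictor's own sample size.

## 4 Theoretical results

Sec. 4.1 shows that attacking requires learning when $k\ge m$. Sec. 4.2 shows that it does not when $k<m$. Sec. 4.3 finds the worst-case game value for $k>m$. Full proofs are in the appendix.

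### 4.1 Attacking is equivalent to learning for $k\ge m$

**Theorem 4.1.** *There is a universal constant $c>0$ such that, for every model, every $k\ge m$ and every $n\ge4k$,*

$$c\,b(m,n,k)^2\le \mathrm{Adv}(m,n,k)\le b(m,n,k),\tag{4.1}$$

$$c\,r(m,k)-r(n,k)\le \mathrm{Adv}(m,n,k)\le r(m,k).\tag{4.2}$$

*In particular, $c\,r(m,k)\le\mathrm{Adv}(m,\infty,k)\le r(m,k)$.*

The proof (see Sec. B) considers the likelihood ratio that measures the dependence between the registration and test samples. Additional genuine observations spread this ratio out, while an attack cannot. To detect the difference, the authenticator must know roughly how large the ratio should be, and its size may vary arbitrarily between sources. The authenticator therefore runs the attack on $A$ and reads candidate sizes from the output. Symmetry between the two runs, and a counting argument on five exchangeable samples, show that some candidate is usually right. This yields a Hellinger bound, which a contraction argument upgrades to total variation. We make no attempt to optimize $c$.

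So for $k\ge m$ and long tests, replay-and-predict is optimal up to a constant. It also follows that the balanced game controls every other game with the same leak.

**Corollary 4.2.** *For every model, every $n>m$ and every $k$,*

$$\mathrm{Adv}(m,n,k)\le\frac2c\left\lceil\frac{\min(k,\,n-m)}{m}\right\rceil\mathrm{Adv}(m,\infty,m).$$

The term $r(n,k)$ cannot be dropped from Eq. 4.2. If each observation is a random point on the graph of a random function on a huge set, the source is unlearnable, yet any $n+k$ observations are nearly independent.

### 4.2 Attacks without learning: authentication failure for $k<m$

**Theorem 4.3.** *For every $m\ge2$ and $\varepsilon>0$ there is a finite model in which:*

1. *$\mathrm{Adv}(m,n,k)\le\varepsilon$ for all $n$ and all $k<m$;*
2. *$\mathrm{Adv}(m,m+1,m)\ge1-\varepsilon$;*
3. *$\eta(m)\le\varepsilon$ and $b(m,m+1,1)\ge1-\varepsilon$.*

The proof (see Sec. C) uses a source with a random number of easy coordinates, followed by one hard coordinate and then noise. Locating the hard coordinate takes $m$ observations. The attacker locates it, replaces it by noise, and disguises the last easy coordinate as the hard one. An authenticator with fewer than $m$ observations cannot see that the boundary has moved.

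Thus the condition $k\ge m$ in Theorem 4.1 cannot be weakened by even one observation, and neither can the registration size in Corollary 4.2.

It matters here that attacks are approximate. In a finite model, an attack of error zero gives $I(A;X)\le I(A;Y)$ by data processing, and hence $b=0$, for every $k\ge1$. What changes at $k=m$ is whether this implication is stable uniformly over models.

### 4.3 The worst-case game value for $k>m$

**Theorem 4.4.** *For every model and all $k>m$, $n>m$,*

$$\mathrm{Adv}(m,n,k)\ge\frac{k}{m+k}-2k^{3/2}\sqrt{\eta(m)}-r(n,k).\tag{4.3}$$

*Conversely, for all $m,k\ge1$ and $\varepsilon>0$ there is a finite model with $\eta(m)\le\varepsilon$ and $\mathrm{Adv}(m,\infty,k)\le\frac k{m+k}+\varepsilon$.*

The proof (see Sec. D) gives one authenticator that works against all attacks. It draws a source from the posterior given the test sample. It then demands that this source predict each registered observation much better than other registered observations do. An attacker can pass essentially only if its leak is a better predictor than the sets it is compared with. Two disjoint sets cannot both be better than each other, and the cycle argument of Katona (1972) for the Erdős–Ko–Rado theorem bounds the probability by $m/(m+k)$. In the matching construction, the attack succeeds when the most informative of the $m+k$ observations has leaked.

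Since $r(n,k)\to0$ (Lemma A.1) and $r(m,m)\ge1-\eta(m)$, the three theorems give the table in Sec. 1:

**Corollary 4.5.** *Let $\alpha(m,k)$ be the limit as $\varepsilon\downarrow0$ of the infimum of $\mathrm{Adv}(m,\infty,k)$ over models with $\eta(m)\le\varepsilon$. Then*

$$\alpha(m,k)=0\ \text{ for }k<m,\qquad c\le\alpha(m,m)\le\tfrac12,\qquad \alpha(m,k)=\frac k{m+k}\ \text{ for }k>m.$$

## 5 Conclusions

A source that is hard to learn is guaranteed some protection against long forgeries exactly when the authenticator has at least as much data as the attacker. Security beyond that point, as in the Gaussian case, requires further structure. Our results are information-theoretic, and the extremal models are artificial. We have not determined $\alpha(m,m)$, nor whether the square in Eq. 4.1 and the factor $4$ in $n\ge4k$ can be improved.

## A Introduction to the appendix

Sec. B proves Theorem 4.1 and Corollary 4.2, Sec. C proves Theorem 4.3, and Sec. D proves Theorem 4.4. We first collect facts used throughout.

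Let $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, so that $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$. Let $g$ be a random density, $\bar g=\mathbb E[g|\mathcal F]$, and $\hat g$ any $\mathcal F$-measurable density. Convexity and the triangle inequality give

$$\mathbb E\,\mathrm{TV}(g,\bar g)\le2\,\mathbb E\,\mathrm{TV}(g,\hat g),\qquad \mathbb E h^2(\bar g,\hat g)\le\mathbb E h^2(g,\hat g),\qquad \mathbb E h^2(g,\bar g)\le4\,\mathbb E h^2(g,\hat g).\tag{A.1}$$

A *naming attack* is a randomized map from $Y$ to a source $\hat\Theta$. Its error is $\mathrm{TV}((A,\Theta),(A,\hat\Theta))$.

**Lemma A.1.**

1. *A naming attack of error $\varepsilon$ implies $\mathrm{Adv}(m,n,k)\le\varepsilon$ for all $n$.*
2. *If $\hat X$ has error $\varepsilon$, then drawing $\hat\Theta$ from the posterior $Q(\cdot|\hat X)$ is a naming attack of error at most $\varepsilon+r(n,k)$.*
3. *$r(n,k)\to0$ as $n\to\infty$.*

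*Proof.* For (1), output a sample from $f_{\hat\Theta}^{(n)}$.

For (2), draw $\Theta^\circ\sim Q(\cdot|X)$. Then $(A,\Theta^\circ)$ is within $\varepsilon$ of $(A,\hat\Theta)$. The pairs $(X,\Theta^\circ)$ and $(X,\Theta)$ have the same law, and the conditional densities of $A$ given them are $p^{(k)}(\cdot|X)$ and $f_\Theta^{(k)}$. Hence

$$\mathrm{TV}\big((A,\Theta^\circ),(A,\Theta)\big)\le r(n,k).\tag{A.2}$$

For (3), $f_\Theta^{(k)}$ is a bounded random element of the separable space $L^1$. By the law of large numbers on a countable generating algebra, it is almost surely a function of the infinite observation sequence. Its conditional expectations $p^{(k)}(\cdot|X_1,\dots,X_n)$ therefore converge to it in mean, by martingale convergence. □

## B Additional theorems and proofs for Sec. 4.1

### B.1 Notation and definitions

A *block* is a sample of size $k$. In this section $f_\theta$ stands for $f_\theta^{(k)}$, and $P_x=p^{(k)}(\cdot|x)$. For a block $a$ and a sample $x$, let

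$$w(a,x)=\frac{p(a,x)}{p(a)p(x)}=\frac{P_x(a)}{p(a)}.$$

If $p(a)$ or $p(x)$ is $0$ or $\infty$, set $w=1$, and in the latter case set $P_x=p$. Then $\int w(a,x)p(a)\,da=1$ for every $x$, and $w$ is symmetric on pairs of blocks.

Fix $m\le k$, $n\ge4k$ and an attack $\mathcal G$ of error $\varepsilon$. We let $\mathcal G$ act on a block by reading its first $m$ entries. Let $B$ be the first block of $X$. With independent randomness, draw

$$\hat X\sim\mathcal G(B),\qquad X'\sim\mathcal G(A).$$

Then $(A,\hat X)$ is within $\varepsilon$ of $(A,X)$, and the pairs $(A,X')$ and $(B,\hat X)$ are exchangeable. Denote the first four blocks of the outputs by $\hat X_j$ and $X'_j$, and define

$$v=w(A,X),\quad \ell=w(A,B),\quad \hat v=w(A,\hat X),\quad u_j=w(A,\hat X_j),\quad u'_j=w(B,X'_j).$$

Each output also supplies six *thresholds*:

$$\mathcal T=\{w(\hat X_i,\hat X_j)\}_{i<j\le4},\qquad \mathcal T'=\{w(X'_i,X'_j)\}_{i<j\le4}.$$

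Let $\mathbb P_0$ be the law under which $(A,X')$ and $(X,\hat X)$ keep their marginals and are independent. On these variables, $d\mathbb P/d\mathbb P_0=v$. Also $\mathbb E_0[v\,|\,A,B,\hat X,X']=\ell$. Our first goal is to bound

$$H=\mathbb E h^2(P_X,P_{\hat X})=\mathbb E_0(\sqrt v-\sqrt{\hat v})^2.$$

### B.2 Technical lemmas

**Lemma B.1.** *Let $t\ge0$ be a finite function of $X'$, and let $(V,W)$ be one of the pairs $(v,\hat v)$, $(v,\ell)$, $(\ell,u_j)$. Then*

$$\mathbb E_0\Big[|V-t|\ I\big[\min(V,W)<t<\max(V,W)\big]\Big]\le2\varepsilon.$$

*Proof.* Define $\Phi(W)=\mathbb E_0[(v-t)I[W>t]]$. For $W\in\{\ell,\hat v,u_j\}$ we may replace $v$ by $\ell$ in this expression. So for each pair in the statement, and also for the pair $(\ell,\hat v)$,

$$\Phi(V)-\Phi(W)=\mathbb E_0\big[(V-t)(I[V>t]-I[W>t])\big].$$

The integrand is nonnegative and dominates the one in the statement. It remains to bound these differences.

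Let $\gamma(s)=\mathbb E[t\,I[w(A,s)>t]]$, which lies in $[0,1]$ because $\mathbb E\,w(A,s)=1$. For $S\in\{X,B,\hat X,\hat X_j\}$,

$$\Phi(w(A,S))=\mathbb P(w(A,S)>t)-\mathbb E\gamma(S).$$

Since $t$ is generated from $A$ alone, $(A,t,\hat X)$ is within $\varepsilon$ of $(A,t,X)$, and $(A,t,\hat X_j)$ is within $\varepsilon$ of $(A,t,B)$. Hence $\Phi(v)-\Phi(\hat v)\le2\varepsilon$ and $\Phi(\ell)-\Phi(u_j)\le2\varepsilon$. Finally, $\Phi(\ell)\ge\Phi(\hat v)$ gives $\Phi(v)-\Phi(\ell)\le2\varepsilon$. □

**Lemma B.2.** *Let $M\ge1$, $\tau\in\mathcal T'$, and $(V,W)$ be as in Lemma B.1. Then*

$$\mathbb P\big(\tau>0,\ \ W<V/4,\ \ W/M\le\tau\le MV\big)\le6\varepsilon\log(16M^2),\tag{B.1}$$

$$\mathbb E_0\Big[(\sqrt v-\sqrt{\hat v})^2\ I\big[\tau/M\le\max(v,\hat v)\le M\tau\big]\Big]\le16\varepsilon\log(16M^2).\tag{B.2}$$

*Proof.* Only $0<\tau<\infty$ contributes to either side. For such $\tau$ define

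$$J=\int_{\tau/(4M)}^{4M\tau}|V-t|\ I\big[\min(V,W)<t<\max(V,W)\big]\,\frac{dt}t,$$

and set $J=0$ otherwise. Applying Lemma B.1 to each fixed multiple of $\tau$ gives $\mathbb E_0J\le2\varepsilon\log(16M^2)$.

On the event $F$ in Eq. B.1, the integration range meets $[W,V/2]$ in an interval whose endpoints have ratio at least $2$. So $J\ge(V/2)\log2\ge V/3$ on $F$. Since $\mathbb P(F)=\mathbb E_0[V\,I[F]]$, Eq. B.1 follows.

For Eq. B.2, take $(V,W)=(v,\hat v)$ and $z=\max(v,\hat v)$. On the stated event, the integration range contains $[z/2,z]$. If $\min(v,\hat v)\ge z/2$, then $J\ge(v-\hat v)^2/(2z)$. Otherwise $J\ge z/8$. In both cases $J\ge(\sqrt v-\sqrt{\hat v})^2/8$. □

**Lemma B.3.** *For $K\ge4$,*

$$\mathbb P(\ell>Kv)\le16H/K,\qquad \mathbb P(u_j>K\ell)\le(40H+16\varepsilon)/K.$$

*Proof.* We have $P_B=\mathbb E[P_X|B,\hat X]$. By Eq. A.1, $\mathbb Eh^2(P_B,P_{\hat X})\le H$ and $\mathbb Eh^2(P_X,P_B)\le4H$. By exchangeability, the second bound holds for every block of $X$. Since $h^2\le 2$, it follows that $\mathbb Eh^2(P_{\hat X},P_{\hat X_j})\le4H+2\varepsilon$, and so $\mathbb Eh^2(P_B,P_{\hat X_j})\le10H+4\varepsilon$.

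For densities $g,g'$, the set $\{g'>Kg\}$ has $g$-measure at most $h^2(g,g')/(\sqrt K-1)^2\le4h^2(g,g')/K$. Apply this using $A\sim P_X$ given $X$, and $A\sim P_B$ given $(B,\hat X)$. □

**Lemma B.4.** *Fix $\Gamma\ge1$ and nonnegative weights on the edges of the complete graph on five vertices. For a vertex, let $\mathrm{lo}$ and $\mathrm{hi}$ be its smallest and largest incident weights. Call it* isolated *if no nonincident weight lies in $[\mathrm{lo}/\Gamma,\ \Gamma\,\mathrm{hi}]$. Call it* wide *if it is not isolated and $\mathrm{hi}>\Gamma\,\mathrm{lo}$. Then there are at least $3/2$ times as many wide vertices as isolated ones.*

*Proof.* In any triangle, the vertex opposite an edge of median weight is not isolated. So at most two vertices are isolated. If $x$ is isolated, then for any two other vertices $y,z$, one of the weights of $xy$ and $yz$ exceeds $\Gamma$ times the other. So every nonisolated vertex is wide, and there are at least three of them. □

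### B.3 Proof of Theorem 4.1

**Lemma B.5.** *There is a universal constant $C$ with $H\le C\varepsilon$.*

*Proof.* Set $K=10^4$, $\Gamma=4K$ and $M=\Gamma K^2$. Below, $O(\varepsilon)$ hides only universal constants. Let $E$ be the union of the following events:

- Some threshold in $\mathcal T\cup\mathcal T'$ is zero. This has probability at most $2\varepsilon$, since weights between genuine blocks are almost surely positive.
- $\ell>Kv$, or some $u_j$ or $u'_j$ exceeds $K\ell$.
- The event in Eq. B.1 occurs for some $\tau\in\mathcal T'$ and one of the pairs $(v,\ell)$, $(\ell,u_j)$.
- The same event occurs for some $\tau\in\mathcal T$ and a pair $(\ell,u'_j)$.

By Lemmas B.2 and B.3 and the exchangeability of $(A,X')$ and $(B,\hat X)$,

$$\mathbb P(E)\le336H/K+O(\varepsilon).\tag{B.3}$$

Weight the complete graph on $A,\hat X_1,\dots,\hat X_4$ by $w$, and let $\mathcal I$ and $\mathcal W$ be the events that $A$ is isolated and wide, respectively. These five blocks are within $\varepsilon$ of an exchangeable quintuple, so Lemma B.4 gives

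$$\mathbb P(\mathcal W)\ge\tfrac32\,\mathbb P(\mathcal I)-\tfrac52\varepsilon.\tag{B.4}$$

Let $\mathcal I'$ be the event that $B$ is isolated among $B,X'_1,\dots,X'_4$. Then $\mathbb P(\mathcal I')=\mathbb P(\mathcal I)$.

*Step 1: outside $E\cup\mathcal I\cup\mathcal I'$, some threshold has the right size.* Put $u=\min_ju_j$ and $u'=\min_ju'_j$. Since neither $A$ nor $B$ is isolated, there are $\tau\in\mathcal T$ and $\tau'\in\mathcal T'$ with

$$u/\Gamma\le\tau\le\Gamma K\ell,\qquad u'/\Gamma\le\tau'\le\Gamma K\ell.$$

If $u\le u'$, then $u/M\le\tau'\le M\ell$, and being outside $E$ forces $u\ge\ell/4$. If $u'\le u$, the same argument with $\tau$ forces $u'\ge\ell/4$. In either case $\min(u,u')\ge\ell/4$.

This has two consequences. First, $\max_ju_j\le K\ell\le\Gamma u$, so $A$ is not wide. Second, $\ell/(4\Gamma)\le\tau'\le\Gamma K^2v$. Being outside $E$ then forces $\ell\ge v/4$, and therefore $v/M\le\tau'\le Mv$.

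*Step 2: isolation is rare.* The event $\mathcal W$ is disjoint from $\mathcal I$, so Step 1 shows that $\mathcal W\subseteq E\cup\mathcal I'$. With Eq. B.4 this gives $\mathbb P(\mathcal I)\le2\,\mathbb P(E)+5\varepsilon$. Let $F(z)$ be the event that no $\tau'\in\mathcal T'$ satisfies $\tau'/M\le z\le M\tau'$. By Step 1,

$$\mathbb P(F(v))\le\mathbb P(E)+2\,\mathbb P(\mathcal I)\le5\,\mathbb P(E)+10\varepsilon.$$

*Step 3: bounding $H$.* Use Eq. B.2 outside $F(\max(v,\hat v))$, and $(\sqrt v-\sqrt{\hat v})^2\le\max(v,\hat v)$ on it:

$$H\le O(\varepsilon)+\mathbb E_0\big[v\,I[F(v)]\big]+\mathbb E_0\big[\hat v\,I[F(\hat v)]\big].$$

The last two terms are $\mathbb E\psi(X)$ and $\mathbb E\psi(\hat X)$, where $\psi(x)=\mathbb E[w(A,x)\,I[F(w(A,x))]]\in[0,1]$. The first equals $\mathbb P(F(v))$, and the second exceeds it by at most $\varepsilon$. By Eq. B.3, $H\le O(\varepsilon)+3360H/K$. Since $H\le2$ and $3360/K<1/2$, the claim follows. □

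**Lemma B.6.** *Let $\hat\Theta$ be a randomized function of $B$. Put $\varepsilon'=\mathrm{TV}((A,\Theta),(A,\hat\Theta))$ and $H'=\mathbb Eh^2(f_\Theta,f_{\hat\Theta})$. Then*

$$\mathbb E\,\mathrm{TV}(f_\Theta,f_{\hat\Theta})\le5\varepsilon'+145H'.$$

*Proof.* By Eq. A.1, $H_1:=\mathbb Eh^2(f_\Theta,P_B)\le4H'$. We first bound $\Delta=\mathbb E\,\mathrm{TV}(P_A,P_B)$.

Let $\pi_A,\pi_B,\pi_{AB}$ be the posterior densities with respect to $Q$. Bayes' rule gives $P_B(a)\pi_{aB}(\theta)=\pi_B(\theta)f_\theta(a)$, and therefore $\mathbb Eh^2(\pi_B,\pi_{AB})=H_1$. By symmetry and the triangle inequality, $\mathbb Eh^2(\pi_A,\pi_B)\le4H_1$.

Now $P_A-P_B=\int(\pi_A-\pi_B)(f_\theta-P_B)\,dQ$. With $d_\theta=\mathrm{TV}(f_\theta,P_B)\le1$ and $\xi=|\sqrt{\pi_A}-\sqrt{\pi_B}|$, we get

$$\mathrm{TV}(P_A,P_B)\le\int(\xi^2+2\xi\sqrt{\pi_B})\,d_\theta\,dQ\le2h^2(\pi_A,\pi_B)+\int\pi_B\,d_\theta^2\,dQ.$$

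Thus $\Delta\le9H_1\le36H'$.

Draw $A^\circ\sim P_A$. Given $(B,\hat\Theta)$, the densities of $A$ and $A^\circ$ are $P_B$ and $\mathbb E[P_A|B]$. So consecutive pairs in the list

$$(A,\Theta),\quad(A,\hat\Theta),\quad(A^\circ,\hat\Theta),\quad(A^\circ,\Theta)$$

are within $\varepsilon'$, $\Delta$ and $\varepsilon'$ of each other. Comparing the first and last gives $\mathbb E\,\mathrm{TV}(f_\Theta,\mathbb E[P_A|\Theta])\le2\varepsilon'+\Delta$. By convexity, $\mathbb E\,\mathrm{TV}(\mathbb E[P_A|\Theta],P_B)\le\Delta$. Hence the function $e(\theta)=\int f_\theta(z)\,\mathrm{TV}(f_\theta,P_z)\,dz\in[0,1]$ satisfies

$$\mathbb Ee(\Theta)\le2\varepsilon'+2\Delta,\qquad \mathbb Ee(\hat\Theta)\le3\varepsilon'+2\Delta.$$

For any $\theta,\theta'$, let $d=\mathrm{TV}(f_\theta,f_{\theta'})$. Integrating $d\le\mathrm{TV}(f_\theta,P_z)+\mathrm{TV}(f_{\theta'},P_z)$ against $\min(f_\theta,f_{\theta'})(z)$ gives $d(1-d)\le e(\theta)+e(\theta')$. So $d\le h^2(f_\theta,f_{\theta'})+e(\theta)+e(\theta')$. Taking expectations yields the bound $H'+5\varepsilon'+4\Delta$, as required. □

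*Proof of Theorem 4.1.* The upper bounds are Eq. 2.1. Let $Y$ be the first $m$ entries of $B$. Since $P_Y=\mathbb E[P_X|Y,\hat X]$, Eq. A.1 and Lemma B.5 give

$$b(m,n,k)^2\le\mathbb Eh^2(P_X,P_Y)\le4H\le4C\varepsilon.$$

Next let $\zeta=r(n,k)$ and draw $\hat\Theta\sim Q(\cdot|\hat X)$. By Lemma A.1, $\varepsilon'\le\varepsilon+\zeta$. Also $\mathbb Eh^2(f_\Theta,P_X)\le2\zeta$ and $\mathbb Eh^2(P_{\hat X},f_{\hat\Theta})\le2(\zeta+\varepsilon)$, so $H'\le3(H+4\zeta+2\varepsilon)$. Since $\hat\Theta$ is generated from $Y$, Eq. A.1 and Lemmas B.5 and B.6 give

$$r(m,k)\le2\,\mathbb E\,\mathrm{TV}(f_\Theta,f_{\hat\Theta})\le C'(\varepsilon+\zeta)$$

for a universal $C'$. Taking the infimum over attacks proves Eqs. 4.1 and 4.2. The last assertion follows from Lemma A.1(3). □

*Proof of Corollary 4.2.* The error $b$ compares the joint law of $A$ and the last $n-m$ test observations, given the first $m$, with the product of their conditional laws. It is therefore symmetric in $k$ and $n-m$, and Eq. 2.1 gives $\mathrm{Adv}(m,n,k)\le r(m,jm)$ for $j=\lceil\min(k,n-m)/m\rceil$. With $\Theta'\sim Q(\cdot|Y)$,

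$$r(m,jm)\le\mathbb E\,\mathrm{TV}(f^{(jm)}_\Theta,f^{(jm)}_{\Theta'})\le j\,\mathbb E\,\mathrm{TV}(f^{(m)}_\Theta,f^{(m)}_{\Theta'})\le2j\,r(m,m).$$

Now apply Theorem 4.1 with $k=m$. □

## C Theorem and proof for Sec. 4.2

**Definition C.1.** Fix an integer $D$ and a prime $q$. A source consists of a uniform index $s\in[D]$ and subspaces $V_1,\dots,V_D$ of $\mathbb F_q^{m+2}$. Given $s$, these are independent and uniform subject to

$$\dim V_j=m-1\ \ (j<s),\qquad\dim V_s=m+1,\qquad\dim V_j=m+2\ \ (j>s).$$

An observation is a uniform element of $V_1\times\dots\times V_D$.

*Proof of Theorem 4.3.* Any $t$ uniform vectors in a space of dimension at least $t$ are linearly dependent with probability at most $2/q$. So except with probability $2D/q$, a sample of size $m$ reveals $s$ as its first coordinate of rank $m$, and spans $V_1,\dots,V_{s-1}$ in the earlier coordinates.

*Part 1.* It suffices to take $k=m-1$. At a cost of $2D/q$, assume the attacker is given $s$ and $V_1,\dots,V_{s-1}$. If $s=1$, it names a fixed source. Otherwise it names the source with index $s-1$ in which:

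- $\hat V_j=V_j$ for $j<s-1$;
- $\hat V_{s-1}$ is a uniform hyperplane containing $V_{s-1}$;
- $\hat V_j$ is the whole space for $j\ge s$.

For $t<D$, compare the law of $(A,\hat\Theta)$ given $s=t+1$ with that of $(A,\Theta)$ given $s=t$. Both are products over coordinates, and they agree outside coordinates $t$ and $t+1$.

In coordinate $t$, both describe a hyperplane with $m-1$ vectors inside it. In coordinate $t+1$, both describe the whole space with $m-1$ vectors. All these laws are invariant under $GL_{m+2}(\mathbb F_q)$, and each gives linearly independent vectors with probability at least $1-2/q$. The group acts transitively on such configurations, so the laws agree conditionally on linear independence. Each of the two coordinates therefore contributes at most $2/q$.

The case $s=1$ contributes $1/D$. The total error is at most $1/D+(2D+4)/q$, and Lemma A.1(1) applies.

*Part 2.* The authenticator reads $s$ from $A$. It accepts if the $m+1$ test vectors in coordinate $s$ span a hyperplane $W$ that contains coordinate $s$ of $A_1$. A genuine sample is rejected with probability at most $(2D+2)/q$.

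Given $(Y,s)$, the space $V_s$ is uniform over the hyperplanes containing the leaked vectors in coordinate $s$, and there are at least $q+1$ of these. So any hyperplane $W$ generated from $(Y,s)$ equals $V_s$ with probability at most $1/q$. If $W\ne V_s$, a uniform vector of either lies in the other with probability $1/q$. An attack is therefore accepted with probability at most $(2D+2)/q$.

*Part 3.* Against replay-and-predict, $s$ can be read from the first $m$ test observations. The test above then needs only $A_1$, so $b(m,m+1,1)\ge1-(4D+4)/q$.

The overlap $\eta(m)$ is at most the probability that an observation of a posterior draw $\Theta'\sim Q(\cdot|Y)$ lies in the support of $f_\Theta$. The two sources have the same index except with probability $4D/q$. The hyperplane argument then gives $\eta(m)\le(4D+2)/q$.

Choosing $D\ge2/\varepsilon$ and then $q$ large proves all three parts. □

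## D Additional theorems and proofs for Sec. 4.3

### D.1 The authenticator

An *arc* is a set of $m$ consecutive positions on a cycle.

**Lemma D.1** (Katona, 1972). *On a cycle of length at least $2m$, a family of pairwise intersecting arcs has at most $m$ members.*

*Proof.* Fix one member. The other $2(m-1)$ arcs that meet it form $m-1$ pairs of disjoint arcs. □

*Proof of Eq. 4.3.* Write $\eta=\eta(m)$. It is positive, since the predictive density is almost surely positive at a fresh observation. We may assume $k\eta\le1$, as otherwise the bound is trivial. Set $K=(k\eta)^{-1/2}\ge1$.

Place $Z=(A_1,\dots,A_k,Y_1,\dots,Y_m)$ on a cycle. Call an arc $S$ *dominant* if

$$p(Z_i|Z_S)>p(Z_i|Z_{S'})\quad\text{for all arcs }S'\text{ disjoint from }S\text{ and all }i\notin S\cup S'.$$

Since $k>m$, two disjoint arcs leave some position uncovered, so they cannot both be dominant. By Lemma D.1 and exchangeability, the arc of $Y$ is dominant with probability at most $m/(m+k)$.

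The authenticator draws $\theta$ from the posterior given the test sample. It accepts if

$$f_\theta(A_i)>K\,p(A_i|A_S)\quad\text{for all arcs }S\subseteq[k]\text{ and all }i\in[k]\setminus S.$$

There are at most $k^2$ conditions. For $\theta=\Theta$, each fails with probability at most

$$K\,\mathbb E\min\{1,\ p(A_i|A_S)/f_\Theta(A_i)\}=K\eta.$$

By Eq. A.2, a genuine sample is rejected with probability at most $k^2K\eta+r(n,k)$.

Under any attack, the drawn source $\hat\Theta$ is a randomized function of $Y$. Given $(Y,\hat\Theta)$, each $A_i$ has density $p(\cdot|Y)$. By Markov's inequality, except with probability $k/K$ we have $f_{\hat\Theta}(A_i)\le K\,p(A_i|Y)$ for all $i$. In that case, acceptance implies that the arc of $Y$ is dominant. Hence

$$\mathrm{Adv}(m,n,k)\ge1-k^2K\eta-r(n,k)-\frac kK-\frac m{m+k},$$

which is Eq. 4.3. □

### D.2 The matching model

**Definition D.2.** Fix an integer $q>(m+k)^2$. Define $N_q,\dots,N_1$ recursively by $N_\lambda=q(1+\sum_{\mu>\lambda}N_\mu)$, and let $D=1+\sum_\lambda N_\lambda$. A source consists of independent uniform lengths $d_\lambda\in[N_\lambda]$, with partial sums $s_\lambda=d_1+\dots+d_\lambda$, and independent uniform functions $\varphi_1,\dots,\varphi_{s_q+1}:[q]\to[q]$. An observation consists of:

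- a *level* $\lambda$ and a *point* $x$, independent and uniform in $[q]$;
- the *header* $(d_1,\dots,d_\lambda;\ \varphi_1,\dots,\varphi_{s_\lambda})$;
- a *body* $z\in[q]^D$, with $z_j=\varphi_j(x)$ for $j\le s_q+1$ and independent uniform entries afterwards.

*Proof of the converse in Theorem 4.4.* The function $\varphi_{s_q+1}$ appears in no header. Given $Y$ and the lengths, it is therefore uniform away from the $m$ leaked points. A draw from $p(\cdot|Y)$ has a uniform point, so it lies in the support of $f_\Theta$ with probability at most $(m+1)/q$. Thus $\eta(m)\le(m+1)/q$.

The attacker uses only a header of the highest leaked level $\Lambda$. It keeps $\hat d_\mu=d_\mu$ for $\mu<\Lambda$, draws fresh uniform $\hat d_\mu\in[N_\mu]$ for $\mu>\Lambda$, and sets

$$\hat d_\Lambda=d_\Lambda-1-\sum_{\mu>\Lambda}\hat d_\mu.$$

Call the outcome *valid* if $\hat d_\Lambda\ge1$. In that case $\hat s_q+1=s_\Lambda$, and the attacker names $\hat\Theta=(\hat d;\ \varphi_1,\dots,\varphi_{s_\Lambda})$. Otherwise it names a fixed source.

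Let $\mathcal H_\lambda$ be the set of sources with $1+\sum_{\mu\ge\lambda}d_\mu\le N_\lambda$. By the choice of $N_\lambda$, we have $Q(\mathcal H_\lambda)\ge1-1/q$. Since $\Lambda$ is independent of $\Theta$ and the lengths are uniform,

$$\mathbb P(\text{valid},\ \hat\Theta=\theta\mid\Lambda=\lambda)=Q(\theta)\,I[\theta\in\mathcal H_\lambda].$$

Let $\mathcal A_\lambda$ be the set of registration samples with distinct points and all levels below $\lambda$. For $a\in\mathcal A_\lambda$ we claim that

$$\mathbb P(A=a\mid\Lambda=\lambda,\ \text{valid},\ \hat\Theta=\theta)=f_\theta^{(k)}(a).$$

Indeed, headers below level $\lambda$ and the first $s_\lambda$ body entries are the same under $\Theta$ and $\hat\Theta$. Each later body entry is either fresh noise or the value of a function that the attack did not use. Because the points are distinct, these entries are independent and uniform, exactly as under $f_\theta$.

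It follows that $\mathbb P(A=a,\hat\Theta=\theta)\ge Q(\theta)f_\theta^{(k)}(a)\,\omega(a,\theta)$, where

$$\omega(a,\theta)=\sum_\lambda\mathbb P(\Lambda=\lambda)\,I[\theta\in\mathcal H_\lambda]\,I[a\in\mathcal A_\lambda]\le1.$$

So the naming error is at most $1-\mathbb E\,\omega(A,\Theta)$. Given that all $m+k$ levels are distinct, the highest is leaked with probability $m/(m+k)$. Therefore

$$\mathbb E\,\omega(A,\Theta)\ge\Big(1-\frac1q\Big)\Big(1-\frac{k^2}q\Big)\Big(1-\frac{(m+k)^2}q\Big)\frac m{m+k}.$$

Taking $q$ large and applying Lemma A.1(1) completes the proof. □
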